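# Hardness of equilibrium selection in polytopal congestion games with IDP and box-TDI

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleer and Schäfer studied congestion games whose strategy polytope has the *integer decomposition property (IDP)* and is *box-totally dual integral (box-TDI)*. In these games, a minimizer of Rosenthal's potential is a pure Nash equilibrium whose social cost is within a factor $\rho(\mathcal D)$ of the optimum, where $\rho(\mathcal D)$ is the non-atomic price of anarchy. Its *load profile* can be computed in polynomial time. They left open whether the *strategies* can be computed as well. We show that the cost guarantee and the equilibrium property are each hard to obtain on their own, already in symmetric two-player games satisfying IDP and box-TDI. (i) For cost functions $w_ex^d$ with fixed $d\ge1$, it is NP-hard to find any strategy profile within a factor $1+10^{-4}(2^d-1)$ of the optimal social cost, even if the polytope is given by an explicit list of inequalities. For two players this is tight up to a constant factor. For $d\ge18$ it exceeds the guarantee $\rho(\mathcal D)=\Theta(d/\log d)$ for polynomials of degree $d$. (ii) For linear cost functions, finding any pure Nash equilibrium is PLS-complete, where the polytope is given by a polynomial-size linear program with auxiliary variables. Both results rest on a new construction of box-TDI polytopes.

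**Mathematics Subject Classification** 90C27 · 90C10 · 91A10 · 68Q17

# 1 Introduction

## 1.1 Motivation and background

Every congestion game has a pure Nash equilibrium, because every local minimum of Rosenthal's potential is one [21]. In general, such an equilibrium is PLS-complete to find [2,10], and the optimal social cost is hard to approximate [20]. Symmetric network congestion games escape both difficulties. Fabrikant et al. [10] compute a global minimizer of the potential by a minimum cost flow. Fotakis [11] proves that its social cost is at most $\rho(\mathcal D)$ times the optimum, where $\rho(\mathcal D)$ is the price of anarchy of non-atomic games with cost functions in $\mathcal D$ [7]. Del Pia et al. [9] extend the algorithm to symmetric totally unimodular games.

Kleer and Schäfer [15] looked for the polyhedral reason behind these results. They consider games whose strategies are the integral points of a polytope, and they isolate two properties: the integer decomposition property (IDP) and box-total dual integrality (box-TDI). Under these two assumptions, the bound $\rho(\mathcal D)$ holds and linear programming yields the load profile of a potential minimizer. They propose this as a general method of *equilibrium selection*, that is, of computing an equilibrium of provably small social cost.

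One step of the method remains conditional. The IDP guarantees that the load profile splits into strategies, but it does not say how to find them. Kleer and Schäfer point out that no universal algorithm for this is known [15, Sect. 3], and they rely on special decomposition algorithms or on a stronger property due to McDiarmid [18].

Hardness of exact decomposition would not by itself defeat the method. An approximate decomposition would preserve the cost guarantee up to a small loss, and an equilibrium need not minimize the potential at all.

## 1.2 Our contributions

We therefore ask:

> Do IDP and box-TDI allow us to compute (A) some strategy profile that meets the guarantee $\rho(\mathcal D)$, or (B) some pure Nash equilibrium, by any method?

In general, the answer to (A) is no unless $\mathrm P=\mathrm{NP}$, and the answer to (B) is no unless all of PLS is solvable in polynomial time. Our contributions are the following.

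1. We introduce *switch polytopes* and give simple conditions under which they are integral and box-TDI (Sect. 3).

2. We show that, for cost functions $w_ex^d$ with $d\ge 1$ fixed, it is NP-hard to find a strategy profile within a factor $1+10^{-4}(2^d-1)$ of the optimal social cost (Sect. 4). This holds for symmetric two-player games satisfying IDP and box-TDI whose polytope is given by an explicit list of inequalities. The factor exceeds $\rho(\mathcal D)$ for polynomials of degree $d\ge18$.

3. We show that computing a pure Nash equilibrium is PLS-complete for symmetric two-player games with linear cost functions satisfying IDP and box-TDI (Sect. 5). Here the polytope is given by a polynomial-size linear program with auxiliary variables, and it has a strongly polynomial separation oracle.

## 1.3 Significance and implications of our results

The theorems of [15] about load profiles and the price of stability are unaffected. Our results show that their general algorithmic interpretation fails. In the games of contribution 2, an optimal strategy profile is an equilibrium, and we know its load profile and its cost in advance. Still, every strategy profile that we can find efficiently may be more expensive by a factor exponential in $d$.

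For two symmetric players, a factor $2^d$ is achieved by sending both to the same cheapest strategy. Thus IDP and box-TDI together improve on this trivial algorithm by at most a constant factor.

Contribution 2 also has a purely polyhedral form. Suppose that a box-TDI $0/1$-polytope with the IDP contains the center of the cube. Then it has two vertices that differ in every coordinate. We show that it is NP-hard to find two vertices that differ in all but a $10^{-4}$ fraction of the coordinates (Corollary 4.1).

The obstacle in proving this is that both properties are inherited by all faces. In a standard reduction, passing to a face fixes some variables, so that the remaining constraints form odd cycles and destroy integrality. Moreover, a constant gap needs many local gadgets that share variables. We design gadgets that, at each point of the polytope, depend on at most *one* of their shared variables. Only two strategies that are exactly complementary on a gadget are subject to the constraint it encodes.

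## 1.4 Further comparison with related work

Earlier hardness results do not cover games with both properties. Del Pia et al. [9] prove PLS-completeness for non-symmetric totally unimodular games, whose aggregation polytopes need not have the IDP. Bérczi and Schwarcz [5] show that partitioning into common bases of two matroids is intractable. Their polytopes are box-TDI, but there is no IDP promise. Paccagnan and Gairing [20] show that the approximation threshold for the social cost of general games of degree $d$ is the $(d+1)$st Bell number. Del Pia [8] has recently shown that a different integrality promise, Chvátal rank one, does not make integer programming easy under lattice assumptions.

On the positive side, decomposition is efficient for totally unimodular systems [4] and under the middle integral decomposition property [18]. Orlin [19] solves covering problems with the integer round-up property when all columns are listed. Further families satisfying both IDP and box-TDI appear in [12,16].

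We use several known ideas. Box-TDI is verified through the characterization of Chervet et al. [6], with systematic sampling [17] as the rounding scheme. Complementary points in subsets of the cube are central to the theory of cuboids [1]. Section 5 decodes an equilibrium in one of two ways, in the spirit of the "either" arguments discussed in [3]. It also needs a bipartite form of local max-cut. Hansen et al. [13] raised this problem and proved hardness for two simultaneous flips. Appendix A proves the single-flip statement that we need, using auxiliary variables of small weight in the style of [22].

# 2 Preliminaries

## 2.1 Polytopes

A polytope $P$ has the *IDP* if, for every positive integer $k$, every integral point of $kP$ is a sum of $k$ integral points of $P$. It is *box-TDI* if it has a describing system that is totally dual integral after adding arbitrary rational bounds on the variables. It is *box-integral* if its intersection with every box with integral bounds is integral.

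**Proposition 2.1** ([6]) *A rational polyhedron $P$ is box-TDI if and only if $kP$ is box-integral for every positive integer $k$ for which $kP$ is integral.*

**Remark 2.1** Suppose that we append to an integral polytope a new coordinate equal to $z_j$ or to $1-z_j$. This gives a bijection between the integral points of the respective dilations, and integral bounds on the new coordinate are integral bounds on $z_j$. Hence the operation preserves both IDP and box-TDI.

## 2.2 Polytopal congestion games

A *symmetric polytopal congestion game* consists of $n$ players, an integral polytope $Q\subseteq[0,1]^E$ and cost functions $(c_e)_{e\in E}$. Each player chooses an integral point of $Q$, viewed as a set of resources. If $x_e$ players use resource $e$, each of them pays $c_e(x_e)$ for it. The social cost and Rosenthal's potential are
$$C=\sum_{e\in E}x_ec_e(x_e),\qquad \Phi=\sum_{e\in E}\sum_{i=1}^{x_e}c_e(i).$$
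The pure Nash equilibria are the profiles at which no single player can decrease $\Phi$. We say that the game *satisfies IDP and box-TDI* if $Q$ has both properties. The aggregation polytope $nQ$ then meets the assumptions of [15].

For the class $\mathcal D_d$ of polynomials of degree at most $d$ with non-negative coefficients, the guarantee of [15] is
$$\rho(\mathcal D_d)=\Big(1-\frac{d}{(d+1)^{(d+1)/d}}\Big)^{-1}\le d+1. \tag{2.1}$$

Every binary variable $j$ has two *literals*, $j$ and $\bar j$. The *literal game* on a $0/1$-polytope $P$ has two players and one resource for each literal. A strategy is a vertex of $P$, and it uses the literals that it makes true. By Remark 2.1, this game satisfies IDP and box-TDI whenever $P$ does.

We will repeatedly complete partial assignments as follows.

**Remark 2.2** Let $y\in\{0,\dots,k\}^Y$, and let $A_1,\dots,A_k$ be sets of literals over $Y$, none containing two complementary literals. Suppose that each $j$ lies in at most $y_j$ of the sets and each $\bar j$ in at most $k-y_j$. Then $y=y^1+\dots+y^k$ for binary vectors $y^i$ that make all literals of $A_i$ true. Indeed, each coordinate can be filled in separately.

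## 2.3 Read-once formulas

A *read-once formula* $\varphi$ is built from literals by $\wedge$ and $\vee$, with no variable occurring twice. A set of literals is an *implicant* if $\varphi$ evaluates to true when exactly the leaves in this set are true.

Given capacities $\kappa(a)\ge0$ on the literals, let $\operatorname{val}_\varphi(\kappa)$ be the result of evaluating $\wedge$ as minimum and $\vee$ as sum. This function is monotone, positively homogeneous and superadditive, and hence concave. A set $A$ is an implicant if and only if $\operatorname{val}_\varphi(\mathbf 1_A)\ge1$.

All intervals in this paper are half-open and may be empty. A family of intervals $(J_a)$, indexed by literals, *supports $\varphi$ on $I$* if $\{a:\xi\in J_a\}$ is an implicant for every $\xi\in I$. By superadditivity, this implies
$$\nu(I)\le\operatorname{val}_\varphi\big((\nu(J_a))_a\big), \tag{2.2}$$
where $\nu$ is either length or the number of points in a fixed translate of $\mathbb Z$.

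**Lemma 2.1** *If $|I|\le\operatorname{val}_\varphi(\kappa)$, then there are intervals $J_a\subseteq I$ with $|J_a|\le\kappa(a)$, one for each literal $a$ of $\varphi$, that support $\varphi$ on $I$.*

**Proof** Proceed from the root. At a conjunction, pass the current interval to every child. At a disjunction, cut it into consecutive pieces whose lengths do not exceed the values of the children. At a leaf $a$, call the current interval $J_a$. $\square$

## 2.4 Two hard problems

An instance of *4-set splitting* is a list $\mathcal F$ of four-element subsets of a set $V$. A vector $s\in\{0,1\}^V$ *splits* a set if it is not constant on it. The instance is *splittable* if some vector splits all its sets.

**Theorem 2.1** (Håstad [14]) *For every $\eta>0$, it is NP-hard to distinguish splittable instances from instances in which no vector splits more than a fraction $7/8+\eta$ of the sets.*

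A cut in an edge-weighted graph is *locally maximal* if moving a single vertex does not increase its weight.

**Theorem 2.2** (Schäffer and Yannakakis [22]) *Finding a locally maximal cut in a graph with positive integer edge weights is PLS-complete.*

# 3 Switch polytopes

## 3.1 General framework

Fix $r\ge2$. We call $1,\dots,2r$ *positions*. The position *opposite* to $t$ is $\bar t=t\pm r$, and $\{t,\bar t\}$ is a *pair*. The *pattern* $\sigma^t\in\{0,1\}^r$ has $\sigma^t_i=1$ if and only if $i\le t<i+r$. Thus, for $t\le r$, it consists of $t$ ones followed by $r-t$ zeros, and $\sigma^{\bar t}=\mathbf 1-\sigma^t$.

For $p\in\mathbb R^r$ and a positive integer $k$, put
$$\delta_t=p_t-p_{t+1}\ \ (t<r),\qquad \delta_r=p_r+p_1-k,\qquad \delta_{\bar t}=-\delta_t,\qquad m_t=\max\{\delta_t,0\}.$$
We have $\delta_1+\dots+\delta_r=2p_1-k$, so $\delta$ determines $p$. Consequently, whenever $\sum_t\lambda_t=k$,
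$$p=\sum_t\lambda_t\sigma^t\iff \delta_t=\lambda_t-\lambda_{\bar t}\ \text{ for all }t. \tag{3.1}$$
The same identity shows that $k-\sum_tm_t$ is even if $p$ is integral.

**Definition 3.1** A *switch system* consists of a set $V$ of *global* variables and a collection of *switches*. Each switch has its own order $r$, its own *selector* variables $p_1,\dots,p_r$, its own set $Y$ of *local* variables, and read-once formulas $\varphi_1,\dots,\varphi_{2r}$. Each formula uses local literals and at most one global literal.

Let $z$ be a vector indexed by all variables of the system. For a local or global variable $j$, put $\kappa_z(j)=z_j$ and $\kappa_z(\bar j)=k-z_j$. We define the *switch polytope* $P$ by describing $kP$:
$$0\le z\le k\mathbf 1, \tag{3.2}$$
$$\textstyle\sum_tm_t\le k\qquad\text{for every switch}, \tag{3.3}$$
$$\delta_t\le\operatorname{val}_{\varphi_t}(\kappa_z)\qquad\text{for every switch and every position }t. \tag{3.4}$$
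These constraints are convex, piecewise linear and jointly homogeneous in $(z,k)$, so this is consistent. For $k=1$, parity and (3.1) show that the integral points of $P$ are the binary vectors in which every switch has $p=\sigma^t$ for a position $t$ with $\varphi_t$ true. We then say that the switch is *at position* $t$.

One auxiliary variable per position and per gate turns (3.2)–(3.4) into a linear program of polynomial size. Evaluating the constraints gives a strongly polynomial separation oracle.

We need two more notions. A local literal $a$ *shields* a formula if the formula has a subformula $a\vee\psi$ with $\psi$ containing the global literal. A vector $y\in\{0,1,2\}^Y$ is *free* if $y=y'+y''$ for binary vectors $y'$ and $y''$ that satisfy $\varphi_t$ and $\varphi_{\bar t}$, respectively, for some $t$, with global literals counted as false.

**Definition 3.2** A switch system is *admissible* if every switch satisfies the following conditions.

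- **(S1)** Every local literal occurs in the formulas of at most one pair.
- **(S2)** If $\varphi_t$ and $\varphi_u$ both contain a global literal and $u\notin\{t,\bar t\}$, then there is a local literal $a$ such that $a$ shields $\varphi_t$ and $\bar a$ shields $\varphi_u$.
- **(S3)** Every vector in $\{0,2\}^Y$ is free.

**Theorem 3.1** *The polytope of an admissible switch system is integral and box-TDI.*

For the rest of this section, the system is admissible.

## 3.2 Box-total dual integrality

The first lemma expresses that a switch depends on at most one global variable at a time.

**Lemma 3.1** *Let $z\in kP$, fix a switch, and let $I_1,\dots,I_{2r}$ be disjoint intervals of lengths $m_1,\dots,m_{2r}$. Then there are intervals $J_a$, one for each local or global literal $a$, such that:*

1. *$|J_a|\le\kappa_z(a)$, each $J_a$ lies in some $I_t$, and $J_a\cap J_{\bar a}=\emptyset$;*
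2. *the family supports $\varphi_t$ on $I_t$ for every $t$;*
3. *$J_a$ is non-empty for at most one global literal $a$.*

**Proof** Write $\kappa=\kappa_z$, and obtain $\kappa^0$ by setting the capacities of all global literals to zero. If $a$ shields $\varphi$, then
$$\min\{\operatorname{val}_\varphi(\kappa),\kappa(a)\}\le\operatorname{val}_\varphi(\kappa^0). \tag{3.5}$$
This is clear for the subformula $a\vee\psi$. It is preserved at every gate above it, because the other children of these gates contain no global literal.

Call $t$ *exceptional* if $m_t>\operatorname{val}_{\varphi_t}(\kappa^0)$. By (3.4), the formula of an exceptional position contains a global literal. Suppose that $t\ne u$ are both exceptional. Then $m_t,m_u>0$, so $u\neq\bar t$. Take $a$ as in (S2). By (3.4) and (3.5), $\kappa(a)<m_t$ and $\kappa(\bar a)<m_u$. Adding these gives $k<m_t+m_u$, contrary to (3.3). So at most one position is exceptional.

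Apply Lemma 2.1 to each $\varphi_t$ with $m_t>0$. Use $\kappa$ if $t$ is exceptional and $\kappa^0$ otherwise. Each pair has at most one position with $m_t>0$, so by (S1) every literal receives at most one non-empty interval. Call it $J_a$, and let $J_a=\emptyset$ if there is none. Complementary literals never occur in the same formula, so their intervals are disjoint. $\square$

**Lemma 3.2** *If $z\in kP$ satisfies (3.3) strictly for a switch, then it satisfies (3.4) strictly at both positions of some pair of this switch.*

**Proof** Take intervals as in Lemma 3.1 and put $f(a)=|J_a|$. For every local variable $j$,
$$f(j)+f(\bar j)\le\sum_tm_t<k=\kappa_z(j)+\kappa_z(\bar j).$$
Hence we can choose a set $A$ containing one literal of each local variable such that $\kappa_z\ge f+\eta\mathbf 1_A$ for some $\eta>0$. By (S3), $A$ is an implicant of both $\varphi_t$ and $\varphi_{\bar t}$ for some $t$. Superadditivity and (2.2) give $\operatorname{val}_{\varphi_u}(\kappa_z)\ge m_u+\eta>\delta_u$ for $u\in\{t,\bar t\}$. $\square$

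**Proof (Theorem 3.1)** Let $k$ be a positive integer, let $B$ be a box with integral bounds, and let $z$ be a vertex of $kP\cap B$. By Proposition 2.1, it suffices to show that $z$ is integral. We construct a random integral vector $\hat z$ with mean $z$.

*Layout.* For $v\in V$, put $G_v=[0,z_v)$ and $G_{\bar v}=[z_v,k)$. Now consider one switch. If (3.3) is tight, put $\lambda=m$. Otherwise call a pair given by Lemma 3.2 *special*, and obtain $\lambda$ from $m$ by adding $(k-\sum_tm_t)/2$ at both of its positions. In either case $\sum_t\lambda_t=k$, and $p=\sum_t\lambda_t\sigma^t$ by (3.1).

Cut an interval of length $k$ into consecutive intervals $\Lambda_1,\dots,\Lambda_{2r}$ of lengths $\lambda_1,\dots,\lambda_{2r}$. Choose intervals $I_t\subseteq\Lambda_t$ of length $m_t$, and apply Lemma 3.1. If $J_g\neq\emptyset$ for a global literal $g$, translate all intervals of this switch by a common amount so that $J_g\subseteq G_g$. This is possible because there is at most one such $g$, and $|J_g|\le|G_g|$. Do this for every switch separately.

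*Rounding.* Draw $\theta$ uniformly from $[0,1)$ and let $N(J)=|J\cap(\theta+\mathbb Z)|$. For an interval $J$, the number $N(J)$ is $\lfloor|J|\rfloor$ or $\lceil|J|\rceil$, and its mean is $|J|$. Put $\hat z_v=N(G_v)$ for $v\in V$. In each switch, put
$$\hat p=\sum_tN(\Lambda_t)\sigma^t .$$
Then $\hat p_i=N(\Lambda_i\cup\dots\cup\Lambda_{i+r-1})$, and this union is an interval of length $p_i$.

For a local variable $j$, let
$$L=\max\{N(J_j),\lfloor z_j\rfloor\},\qquad U=\min\{k-N(J_{\bar j}),\lceil z_j\rceil\}.$$
Enlarge $J_j$ and $J_{\bar j}$ to intervals $J'$ and $J''$ of lengths $z_j$ and $k-z_j$. Then
$$L\le N(J')\le\lceil z_j\rceil,\qquad U\ge k-N(J'')\ge\lfloor z_j\rfloor .$$
Also $N(J_j)+N(J_{\bar j})\le k$, since these two intervals are disjoint and lie in an interval of length $k$. It follows that $L\le U$ and $\mathbb E L\le z_j\le\mathbb E U$. Let $\hat z_j$ be $L$ or $U$, according to an independent coin whose bias makes the mean equal to $z_j$.

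*Feasibility.* Every coordinate of $\hat z$ is the corresponding coordinate of $z$ rounded up or down. So $\hat z$ lies in $B$ and satisfies (3.2). By (3.1) we have $\hat m_t\le N(\Lambda_t)$, which gives (3.3). By construction, $\kappa_{\hat z}(a)\ge N(J_a)$ for every literal $a$. If $t$ is not in a special pair, then $\Lambda_t=I_t$, and (2.2) gives
$$\hat\delta_t\le N(I_t)\le\operatorname{val}_{\varphi_t}(\kappa_{\hat z}).$$

Thus $\hat z$ can violate only constraints of special pairs, and these are strict at $z$. As $\hat z$ takes finitely many values, there is an $\eta>0$ such that $z+\eta(\hat z-z)\in kP\cap B$ always holds. This random point has mean $z$, and $z$ is a vertex. Hence $\hat z=z$ almost surely, so $z$ is integral. $\square$

## 3.3 Integer decomposition

A switch polytope need not have the IDP. The next lemma shows that the only obstruction comes from two players at opposite positions.

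**Lemma 3.3** *Let $z\in kP$ be integral, and let $s^1,\dots,s^k\in\{0,1\}^V$ be any vectors that sum to its global part. Fix a switch, and let $(p,y)$ be its part of $z$. Then there are positions $t_1,\dots,t_k$ and vectors $y^1,\dots,y^k\in\{0,1\}^Y$ with*
$$\textstyle\sum_i(\sigma^{t_i},y^i)=(p,y),$$
*and a partition of the players $1,\dots,k$ into* singles *and* couples*, such that:*

1. *$(s^i,y^i)$ satisfies $\varphi_{t_i}$ for every single $i$;*
2. *the two members of every couple have opposite positions.*

**Proof** Apply Lemma 3.1 to intervals $I_t$ with integral endpoints. Every integer $\xi\in I_t$ gives an implicant $\{a:\xi\in J_a\}$ of $\varphi_t$ without complementary literals. There are $\sum_tm_t\le k$ such implicants, and a literal $a$ lies in at most $\lceil|J_a|\rceil\le\kappa_z(a)$ of them.

At most one global literal $g$ occurs in these implicants, and exactly $\kappa_z(g)$ of the vectors $s^i$ make it true. Give the implicants containing $g$ to distinct such players. Give the other implicants to distinct other players. The players who receive an implicant are the singles, and they take its position.

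The number of remaining players is even. Form couples from them, at positions $r$ and $2r$. The patterns sum to $p$ by (3.1), and Remark 2.2 provides the vectors $y^i$. $\square$

The *load* of a couple $\{i,i'\}$ is $y^i+y^{i'}$. Since $\sigma^t+\sigma^{\bar t}=\mathbf 1$ for every $t$, we may move a couple to any pair and redistribute its load without changing the total. In particular, a couple with a free load can be made to satisfy its formulas. Different switches can be treated independently once $s^1,\dots,s^k$ are fixed. This proves the following.

**Corollary 3.1** *If every vector in $\{0,1,2\}^Y$ is free in every switch, then $P$ has the IDP.*

# 4 Inapproximability of the social cost

Throughout this section, $\varepsilon=10^{-4}$. We have not optimized this constant.

**Theorem 4.1** *Fix an integer $d\ge1$. Consider symmetric two-player polytopal congestion games satisfying IDP and box-TDI, with cost functions $c_e(x)=w_ex^d$ and a polytope given by an explicit list of linear inequalities. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, for every such game, a strategy profile of social cost at most $1+\varepsilon(2^d-1)$ times the optimum.*

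## 4.1 The construction

Let $(V,\mathcal F)$ be an instance of 4-set splitting in which every element lies in some set. The elements of $V$ are the global variables. For every $T=\{v_1,v_2,v_3,v_4\}\in\mathcal F$ we build one switch.

*Terms.* The switch has eleven *terms*, each consisting of two global literals:
$$(v_1,v_i)\ \ (i=2,3,4),\qquad (v_i,v_i)\ \text{ and }\ (\bar v_i,\bar v_i)\ \ (i=1,\dots,4).$$
Each term receives a pair $\{t,\bar t\}$, and we write the term as $(g_t,g_{\bar t})$. We call these 22 positions *term positions*.

*Links.* For every two distinct term positions that are not opposite, create a local variable, called a *link*. Assign one of its literals to each of the two positions. There are $\binom{22}2-11=220$ links. Fix a linear order on them.

*Guards.* For each of the 440 link literals $a$, create a local variable $b_a$, called a *guard*. Create also a *guard pair* of positions, both of whose formulas are the single literal $\bar b_a$.

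The switch thus has order $r=451$ and $660$ local variables, so it has $1111$ coordinates in total.

*Formulas of term positions.* Fix the pair $\{t,\bar t\}$ of a term. Let $a_1,\dots,a_{40}$ be the link literals assigned to $t$ or $\bar t$, in the order of their links. Form the list
$$(e_1,\dots,e_{80})=(a_1,b_{a_1},\dots,a_{40},b_{a_{40}}).$$
Call $a_i$ an *exit* of the position to which it is assigned, and call $b_{a_i}$ an exit of the opposite position. Every entry is an exit of exactly one of $t$ and $\bar t$. For $u\in\{t,\bar t\}$, define
$$\varphi_u=e_1\circ\big(e_2\circ\cdots\circ(e_{80}\circ g_u)\cdots\big),$$
where the operator following an entry is $\vee$ if that entry is an exit of $u$, and $\wedge$ otherwise.

So $\varphi_u$ can be satisfied in two ways. One can take an exit of $u$ together with all earlier non-exits. Or one can take $g_u$ together with all non-exits.

No link joins opposite positions, so these formulas are read-once. Condition (S1) is immediate. Every exit of $u$ shields $\varphi_u$, so the links ensure (S2). Condition (S3) follows from the first part of the next lemma.

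**Lemma 4.1** *Let $y\in\{0,1,2\}^Y$.*

1. *If $y_b=0$ for some guard $b$, or $y_j\ne1$ for some link $j$, then $y$ is free.*
2. *Otherwise, for every term $(g_t,g_{\bar t})$, we can write $y=y'+y''$ with binary vectors such that $y'$ satisfies $\varphi_t$ when $g_t$ is true, and $y''$ satisfies $\varphi_{\bar t}$ when $g_{\bar t}$ is true.*

**Proof** Put $\kappa(j)=y_j$ and $\kappa(\bar j)=2-y_j$. By Remark 2.2, it suffices to find two suitable implicants that together use every local literal $a$ at most $\kappa(a)$ times.

If a guard has value $0$, use its guard pair. Assume from now on that all guards have value at least $1$.

Suppose that some link has a value different from $1$, and consider the first such link. One of its literals, say $a$, has $\kappa(a)=2$. Let $t$ be the position to which $a$ is assigned. For $\varphi_t$, take the exit $a$ and the earlier non-exits of $t$. For $\varphi_{\bar t}$, take the exit $b_a$ and the earlier non-exits of $\bar t$. The literal $a$ is used twice. The guard $b_a$ and each entry before $a$ are used once, and they all have capacity at least $1$. No global literal is used. This proves part 1.

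In part 2, every entry of the list has capacity at least $1$. Give each of the two positions its global literal and all its non-exits. Every entry is then used exactly once. $\square$

Let $P$ be the resulting switch polytope. By Theorem 3.1, it is integral and box-TDI. Every switch has a fixed size, so (3.2)–(3.4) expand into $O(|\mathcal F|)$ linear inequalities, although the hidden constant is large.

## 4.2 Integer decomposition property

**Lemma 4.2** *If $(V,\mathcal F)$ is splittable, then $P$ has the IDP.*

**Proof** Let $z\in kP$ be integral. The case $k=1$ is trivial.

**Case 1** $k\ge3$. Split the global part of $z$ arbitrarily, and apply Lemma 3.3 to a switch. Call a couple *balanced* if its load is $1$ on every link. By Lemma 4.1, the load of any other couple is free. It therefore suffices to eliminate the balanced couples.

Take a balanced couple and a player $i$ outside it. Choose a link $j$ as follows.

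- If $i$ is a single, let $j$ be a link that does not occur in $\varphi_{t_i}$. A formula contains at most 40 of the 220 links, so one exists.
- If $i$ belongs to an unbalanced couple, fix a link on which that couple's load is not $1$, and let $j$ be any other link.
- If $i$ belongs to a balanced couple, let $j$ be any link.

Exactly one member of the couple we started with differs from $i$ on $j$. Exchange their values of $j$. This couple now has load $0$ or $2$ on $j$. The total is unchanged, all singles still satisfy their formulas, and no couple has become balanced. Repeating this step removes all balanced couples.

**Case 2** $k=2$. Let $\chi$ split all sets. For $v\in V$ with $z_v=1$, put $s^1_v=\chi_v$ and $s^2_v=1-\chi_v$. The other global coordinates are determined by $z$.

Every $T\in\mathcal F$ now has a term with one literal true for one player and the other literal true for the other player. Indeed, if $z_v\neq1$ for some $v\in T$, then $(v,v)$ or $(\bar v,\bar v)$ is such a term. Otherwise $\chi_{v_1}\ne\chi_{v_i}$ for some $i$, and $(v_1,v_i)$ is such a term.

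Apply Lemma 3.3 to the switch of $T$. If both players are singles, or if they form a couple with a free load, we are done. Otherwise move the couple to the pair of the term just found, and use part 2 of Lemma 4.1. $\square$

## 4.3 The gap

**Lemma 4.3** *Suppose that two vertices of $P$ differ on all four variables of $T\in\mathcal F$ and on all coordinates of its switch. Then the global part of either vertex splits $T$.*

**Proof** The two patterns are complementary, so the positions form a pair $\{t,\bar t\}$. This is not a guard pair, because both vertices would then be $0$ on the guard.

The entry $e_1$ is followed by $\wedge$ in one of the two formulas. It is therefore true for that vertex and false for the other. Hence both vertices satisfy the parts of their formulas after $e_1$. Continuing along the list, we find that $g_t$ is true for one vertex and $g_{\bar t}$ for the other.

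The vertices differ on $T$, so this term is $(v_1,v_i)$ for some $i\ge2$. The vertex that makes $v_1$ true makes $v_i$ false. Thus both vertices split $T$. $\square$

**Proof (Theorem 4.1)** Give weight $w_j=1$ to every coordinate $j$ of a switch. Give each $v\in V$ a weight $w_v$ equal to the number of sets containing it. The total weight is $W=1115|\mathcal F|$. Consider the literal game on $P$ in which both literals of $j$ have cost function $w_jx^d$.

For a strategy profile $(z,z')$, let $A$ be the total weight of the coordinates on which $z$ and $z'$ agree. A coordinate $j$ contributes $2w_j$ to the social cost if they differ on it, and $2^{d+1}w_j$ if they agree. Hence
$$C(z,z')=2W+2(2^d-1)A. \tag{4.1}$$
By Lemma 4.3, each set not split by $z$ can be charged to an agreement in its own switch or at one of its elements. An element $v$ is charged at most $w_v$ times. So $z$ splits all but at most $A$ sets.

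Suppose that the instance is splittable. Then the game satisfies IDP and box-TDI. The all-ones vector lies in $2P$, since it has $\delta_t=0$ for all $t$. By the IDP it is the sum of two vertices, so the optimal social cost is $2W$.

By (4.1), a profile within the stated factor has
$$A\le\varepsilon W=0.1115\,|\mathcal F|.$$
Its global part therefore splits more than a fraction $7/8+0.01$ of the sets.

Given an algorithm as in the theorem, run it on the game of an arbitrary instance, stop it after its polynomial time bound, and count the sets split by its output. This decides the problem in Theorem 2.1 for $\eta=0.01$. $\square$

**Corollary 4.1** *Unless $\mathrm P=\mathrm{NP}$, none of the following tasks can be solved in polynomial time, even when the polytope is given by an explicit list of inequalities.*

1. *For fixed $d\ge18$, given a symmetric two-player game with cost functions in $\mathcal D_d$ satisfying IDP and box-TDI, find a strategy profile within a factor $\rho(\mathcal D_d)$ of the optimal social cost.*
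2. *Given a box-TDI $0/1$-polytope $Q\subseteq\mathbb R^m$ with the IDP and with $\mathbf 1\in2Q$, find vertices $z,z'$ with $\|z+z'-\mathbf 1\|_1\le\varepsilon m$.*
3. *Given a symmetric two-player game satisfying IDP and box-TDI in which each player pays the largest load on her resources, find a strong equilibrium.*

**Proof** For part 1, note that $d+1<1+\varepsilon(2^d-1)$ for $d\ge18$, and use (2.1).

For part 2, obtain $Q$ from $P$ by taking $w_j$ copies of each coordinate $j$ (Remark 2.1). Then $m=W$ and $\|z+z'-\mathbf 1\|_1=A$, so the preceding proof applies.

For part 3, use the literal game of a splittable instance. Both players pay $2$ if $A>0$, and both pay $1$ if $A=0$. A profile with $A>0$ thus admits a joint deviation that benefits both. So every strong equilibrium has $A=0$. $\square$

The dependence on $d$ in Theorem 4.1 is best possible for two players.

**Proposition 4.1** *In a symmetric two-player polytopal game with cost functions in $\mathcal D_d$, one linear optimization over the polytope yields a strategy profile within a factor $2^d$ of the optimal social cost.*

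**Proof** Let both players use a strategy that minimizes $\sum_e c_e(1)z_e$, and let $\gamma$ be this minimum. Since $c_e(2)\le2^dc_e(1)$, the social cost is at most $2^{d+1}\gamma$. Every profile costs at least $2\gamma$. $\square$

# 5 Computation of pure Nash equilibria

We now drop every requirement on the social cost.

**Theorem 5.1** *Computing a pure Nash equilibrium is PLS-complete for symmetric two-player polytopal congestion games with linear cost functions satisfying IDP and box-TDI, where the polytope is given by a linear program with auxiliary variables. Hardness holds for a family of polytopes with a strongly polynomial separation oracle.*

The problem is in PLS, because a best response can be computed by linear programming. For hardness we start from a weighted graph $G$ as in Theorem 2.2. The following lemma is proved in Appendix A.

**Lemma 5.1** *From $G$ one can compute in polynomial time two disjoint sets $U_1,U_2$ of binary variables and functions $q_{ij}:\{0,1\}^2\to\mathbb Z_{>0}$, for $i\in U_1$ and $j\in U_2$, with the following property. Every local minimum under single flips of*
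$$\Psi(x)=\sum_{i\in U_1,\,j\in U_2}q_{ij}(x_i,x_j)$$
*yields a locally maximal cut of $G$ in polynomial time.*

## 5.1 The construction

We use one switch and no global variables. The local variables form two sets, $L$ and $H$. One pair of positions simulates local search for $\Psi$ on $L$. Another pair checks a certificate for a locally maximal cut on $H$. Since such a cut always exists, the second pair will give us the IDP.

*The search pair.* For $i\in U_1$, $j\in U_2$ and $a,b\in\{0,1\}$, the set $L$ contains a variable $(i,j,a,b)$ of weight $q_{ij}(a,b)$. The *option* $O(i,a)$ consists of all these variables with the given $i$ and $a$. The option $O(j,b)$ is defined in the same way.

Add to each option one further variable of $L$, belonging to no other option. Choose its positive weight so that all options have the same total weight $\Omega$. Define
$$\varphi_r=\bigwedge_{i\in U_1}\Big(\bigwedge O(i,0)\vee\bigwedge O(i,1)\Big),\qquad \varphi_{2r}=\bigwedge_{j\in U_2}\Big(\bigwedge O(j,0)\vee\bigwedge O(j,1)\Big).$$

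*The certificate pair.* Local maximality of a cut can be checked by a polynomial-size circuit. Hence we can construct a satisfiable CNF formula $F$ such that every satisfying assignment contains a locally maximal cut of $G$. By adding tautological clauses, we may assume that each variable of $F$ occurs with both signs.

The set $H$ contains one variable for each occurrence of a literal in $F$. The formula $\varphi_1$ requires, for each clause, that at least one of its occurrences is taken. The formula $\varphi_{r+1}$ requires, for each variable of $F$, that all its positive occurrences or all its negative occurrences are taken. Both formulas are read-once.

Disjoint implicants of $\varphi_1$ and $\varphi_{r+1}$ yield a satisfying assignment of $F$: for each variable, declare false a literal all of whose occurrences lie in the second implicant. Conversely, the true and the false occurrences under a satisfying assignment are disjoint implicants.

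*The remaining pairs.* Put $r=|H|+2$. For each $e\in H$, use one of the remaining pairs, with both formulas equal to $\bar e$.

**Lemma 5.2** *The polytope $P$ of this switch is integral, box-TDI and has the IDP.*

**Proof** Condition (S1) is clear and (S2) is vacuous. Let $y\in\{0,1,2\}^{L\cup H}$. If $y_e=0$ for some $e\in H$, then the pair of $e$ shows that $y$ is free. Otherwise, disjoint implicants of $\varphi_1$ and $\varphi_{r+1}$ show this, by Remark 2.2. Now apply Theorem 3.1 and Corollary 3.1. $\square$

## 5.2 Decoding an equilibrium

**Proof (Theorem 5.1)** Consider the literal game on $P$. Let $w_e$ denote the weight of $e\in L$, and let $M$ be an integer larger than $3\sum_{e\in L}w_e$. We use the following linear cost functions.

- For $e\in L$, the literal $e$ has cost $w_ex$ and the literal $\bar e$ has cost $0$.
- Both literals of the selector variable $p_i$ have cost $2^iMx$.
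- Both literals of each $e\in H$ have cost $2^{r+1}Mx$.

Up to an additive constant, the potential of a profile $((p,y),(p',y'))$ is
$$2^{r+1}M\,\big|\{e\in H:y_e=y'_e\}\big|\;+\;M\sum_{i:\,p_i=p'_i}2^i\;+\;\Phi_L, \tag{5.1}$$
where
$$\Phi_L=\sum_{e\in L}w_e(y_e+y'_e+y_ey'_e),\qquad 0\le\Phi_L<M.$$

A player can always *reset*: she moves to position $r$ or $2r$, sets all of $L$ to $1$, and chooses arbitrary values on $H$. Her pattern is then all ones or all zeros. Suppose that the profile is an equilibrium.

*The players differ on all of $H$.* Otherwise, one of them could reset and take the complement of the other's values on $H$. This would remove the first term of (5.1), which outweighs the other two.

*The players have opposite positions.* Otherwise, let $i$ be the largest index with $p_i=p'_i$. Suppose that $p_j\ne p_{j+1}$ for some $j$ with $i<j<r$. Then $p'$ changes at the same place in the opposite direction. A non-constant pattern is determined by the place and direction of its only change, so $p'=\mathbf 1-p$, a contradiction.

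Thus $p$ and $p'$ are constant and complementary after index $i$. One player has the value $1-p_i$ at all indices after $i$; if $i=r$, take either player. She can reset to the constant pattern with this value and keep her values on $H$. This removes the agreement at $i$ and creates none after $i$. Hence it decreases (5.1), a contradiction.

The players therefore occupy a pair. It is not the pair of some $e\in H$, since they differ on $e$. Two cases remain.

**Case 1** The pair is $\{1,r+1\}$. The players' values on $H$ give disjoint implicants of $\varphi_1$ and $\varphi_{r+1}$. These yield a satisfying assignment of $F$, and hence a locally maximal cut.

**Case 2** The pair is $\{r,2r\}$. All weights on $L$ are positive, so neither player takes a variable of $L$ that she could drop. One player therefore takes exactly one option for each $i\in U_1$, and the other exactly one for each $j\in U_2$. This defines an assignment $x$. The variables of $L$ taken by both players are precisely those of the form $(i,j,x_i,x_j)$. Hence
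$$\Phi_L=\Omega\,(|U_1|+|U_2|)+\Psi(x).$$
Flipping one variable of $x$ is a unilateral deviation that leaves the other terms of (5.1) unchanged. So $x$ is a local minimum of $\Psi$, and Lemma 5.1 yields a locally maximal cut. $\square$

# 6 Concluding remarks

IDP and box-TDI guarantee a good equilibrium and reveal its load profile. We have shown that they do not make it tractable to find any equilibrium, or, for polynomial costs of degree at least 18, any strategy profile of comparable cost. A general equilibrium selection procedure thus needs a further assumption, such as the middle integral decomposition property used in [15].

Two quantitative questions remain. For affine cost functions, Theorem 4.1 excludes an approximation scheme, but not an algorithm that attains the factor $4/3$ with a profile that need not be an equilibrium. For an unbounded number of players, we do not know whether the approximation threshold under IDP and box-TDI is $2^{\Theta(d)}$, or superexponential as it is for general congestion games [20].

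# Appendix A: Bipartite local search

**Proof (Lemma 5.1)** Let $G$ have vertices $1,\dots,N$ and edge weights $w_{uv}$ of total $B$. Encode a cut by $x\in\{\pm1\}^N$, and put $h_u(x)=\sum_vw_{uv}x_v$, where the sum is over the neighbors of $u$. Call $u$ *unhappy* if $x_uh_u(x)\ge1$. The cut is locally maximal if and only if no vertex is unhappy.

The two sets of variables are as follows, where $u$ ranges over the vertices and $a$ over $\{\pm1\}$.

- $U_1$ contains the variables $x_u$ and variables $\beta_{u,a}\in\{0,1\}$.
- $U_2$ contains variables $\alpha_{u,a}\in\{0,1\}$, and one variable $\mu_{uv}\in\{\pm1\}$ for every edge $uv$ with $u<v$. We write $\mu_{vu}=-\mu_{uv}$.

Define
$$\begin{aligned}
\Psi_3&=\sum_{uv}w_{uv}(\mu_{uv}x_u+\mu_{vu}x_v),\\
\Psi_2&=-\sum_{u,a}\alpha_{u,a}\big(2a\,h_u(x)-1+B(ax_u-1)\big),\\
\Psi_1&=-\sum_{u,a}\beta_{u,a}(2\alpha_{u,a}-1),\\
\Psi_0&=-\sum_{u,a}u\,a\,\beta_{u,a}\sum_{v:\,uv\text{ an edge}}\mu_{uv}.
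\end{aligned}$$
Let $D$ be an integer upper bound on all four absolute values. Put $K=2D+1$ and $\Psi=\sum_{i=0}^3K^i\Psi_i$. Then $\Psi$ compares assignments lexicographically by $(\Psi_3,\Psi_2,\Psi_1,\Psi_0)$. Every monomial contains at most one variable from each of $U_1$ and $U_2$. After renaming values and adding constants, $\Psi$ therefore has the required form.

Consider a local minimum. The variable $\alpha_{u,a}$ does not occur in $\Psi_3$. Its bracket in $\Psi_2$ is positive if $x_u=a$ and $u$ is unhappy, and negative otherwise. Hence $\alpha_{u,a}=1$ exactly in the first case. The variable $\beta_{u,a}$ does not occur in $\Psi_3$ or $\Psi_2$, so $\Psi_1$ forces $\beta_{u,a}=\alpha_{u,a}$.

Suppose that some vertex is unhappy. Let $u$ be the largest one, and put $a=x_u$. We claim that $\mu_{uv}=x_v$ for every neighbor $v$ of $u$.

If $x_v=-a$, the edge contributes $2a\,w_{uv}\mu_{uv}$ to $\Psi_3$. This forces $\mu_{uv}=-a$.

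If $x_v=a$, flipping $\mu_{uv}$ affects only $\Psi_0$. Its coefficient there is $-a(u-v\beta_{v,a})$. By the choice of $u$, we have $v\beta_{v,a}<u$. This forces $\mu_{uv}=a$, which proves the claim.

The coefficient of $x_u$ in $\Psi_3$ is thus $h_u(x)$. Flipping $x_u$ changes $\Psi_3$ by $-2x_uh_u(x)<0$, contrary to local minimality. Hence $x$ is a locally maximal cut. $\square$
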